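# SPECTRAL GAPS OF SYSTEMS INVOLVING DELAYS: THE SHARP GROWTH RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_1>\mu_2>\cdots$ be the distinct real parts of the characteristic zeros of a linear autonomous retarded system with infinitely many such zeros. This paper determines how far apart consecutive $\mu_i$ can be. For bounded point and distributed delays,
$$\limsup_{i\to\infty}\frac{|\mu_{i+1}|}{|\mu_i|\log|\mu_i|}\le \max_{r>1}\frac{r-3}{(r-1)\log r}=0.3436\ldots,$$
whatever the dimension, the delays and the coefficients. Equality holds for a Baire generic real scalar equation whose delayed part is an integrable kernel on a fixed bounded interval. Both statements hold, with another explicit constant, for Volterra kernels integrable against $e^{t^p}$, $p>1$. No such bound holds for kernels which merely decay faster than every exponential.

**Keywords.** Time-delay systems, Strict Lyapunov exponents, Spectral gaps, Distributed delays, Volterra terms, Entire functions.

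## 1. Introduction

Consider a linear autonomous system with bounded delays under a perturbation whose relative size vanishes at infinity. By the Perron type theorem of Pituk [9], every solution either decays faster than all exponentials or has a strict Lyapunov exponent among the real parts $\mu_1>\mu_2>\cdots$ of the characteristic zeros. De la Sen [6] studies this comparison for systems combining point delays, distributed delays and Volterra terms. He groups the zeros according to the $\mu_i$ and notes that these form a countable set. This suggests asking how sparse the set can be. If a solution decays faster than $e^{-Yt}$, how much faster can it be forced to decay?

For a scalar equation with one point delay, the classical asymptotics of the zeros give $\mu_i-\mu_{i+1}\to0$ [1]. For general kernels, Hadamard's theorem shows that there are infinitely many zeros (see, for instance, [5]), and the theory of Titchmarsh [11] counts them in discs. Neither bounds the width of a zero-free vertical strip. Essentially the same entire functions occur as Jost functions of compactly supported potentials. Korotyaev [8] characterized that class, and Belov and Gubkin [2] showed that their zeros can include any Blaschke sequence in a sector. Producing a gap, however, requires control of all the zeros. Gaps also enter the theory of invariant manifolds for delay equations [3]. We know of no earlier universal bound for them.

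We prove that, for bounded delays and infinitely many zeros, a gap starting at $-Y$ ends before $-(0.3436\ldots+o(1))Y\log Y$ (Theorem 2.3). Generic integrable scalar kernels have infinitely many gaps of this size (Theorem 3.4). Both theorems also treat Volterra kernels integrable against $e^{t^p}$. Section 4 gives the consequence for perturbed equations and shows that superexponential decay of the kernel is not enough.

The upper bound is a non-cancellation argument for sums over zeros, in the spirit of Turán [12]. The construction uses three known devices: Faber polynomials [4], replacement of a Riesz measure by atoms [13], and gluing by a Cauchy integral [10, Part III, Problems 158–160]. One explicit function on a strip governs both directions.

**Notation.** We write $z=x+iy$, $t_+=\max(t,0)$ and $\Pi=\{0<y<\pi\}$. A hat denotes the Laplace transform. The potential of a measure $m$ is $u^m(z)=\int\log|z-\zeta|\,dm(\zeta)$. Throughout, $Y$ is a large parameter and $L=\log Y$. Constants $C$ are positive and independent of $Y$, and estimates as $Y\to\infty$ are uniform in $z$. Sums over zeros include multiplicities.

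## 2. Problem statement and the upper bound

Consider the limiting system and its characteristic function
$$\dot{\mathbf x}(t)=\int_{[0,\infty)}dM(\tau)\,\mathbf x(t-\tau),\qquad D(\lambda)=\det\big(\lambda I_n-\hat M(\lambda)\big),\tag{2.1}$$
where $M$ is a finite complex $n\times n$ matrix measure. Atoms of $M$ are point delays, and an unbounded support corresponds to Volterra terms. One of two hypotheses is assumed.

**H.1**: $M$ is supported in $[0,h]$ for some $h>0$. In this case put $q=1$.

**H.2**: $\int e^{\tau^p}d|M|(\tau)<\infty$ for some $p>1$. In this case put $q=p/(p-1)$.

**Lemma 2.1.** Each half-plane $\operatorname{Re}\lambda\ge-\sigma$, $\sigma\ge0$, contains finitely many zeros of $D$. Either $D$ is a polynomial or it has infinitely many zeros. In the second case, let $F$ be $D$ divided by a monic polynomial formed from $n$ of its zeros. Then $F=1+O(1/|\lambda|)$ at infinity in each such half-plane, and
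$$\log|F(\lambda)|\le C(1+\sigma)^q\qquad(\operatorname{Re}\lambda\ge-\sigma),\tag{2.2}$$
with $C$ independent of $\sigma$.

*Proof*: In the half-plane, $\|\hat M\|\le e^{C(1+\sigma)^q}$; under H.2 this is Young's inequality. Hence $D/\lambda^n=1+O(1/|\lambda|)$ there. The bound $|D|\le(|\lambda|+\|\hat M\|)^n$ gives (2.2) and shows that $D$ has finite order. If it has finitely many zeros, then $D=Pe^Q$ with polynomials $P,Q$. Since $\operatorname{Re}Q=O(\log|\lambda|)$ in a half-plane, $Q$ is constant. □

For $A,B>0$ define
$$K(A,B)=\max_{0<s<1}\frac{A+B-A/s}{2\operatorname{artanh}s}=\max_{r>1}\frac{B-2A/(r-1)}{\log r},\qquad K_q=K(1,q).\tag{2.3}$$
The maximum is positive and attained. The function $K$ is convex, hence continuous, and $K_1=0.3436\ldots$.

**Lemma 2.2.** Let $0<c\le K(A,B)$. There are $a>0$ and a function $U$, holomorphic in $\Pi$ and continuous on $\overline\Pi\setminus\{0\}$, such that $-B\le\operatorname{Re}U\le A$ and:

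(i) $\operatorname{Re}U$ equals $cx$ on $[-a,0)$, $A$ on $(0,\infty)$, and $-B$ on $y=\pi$. On $(-\infty,-a)$, $U$ is real and $U'>0$. Moreover, $U$ continues to the half-plane $x<-a$, and $U+B=O(e^{x/2})$ as $x\to-\infty$, uniformly in $y$.

(ii) If $c=K(A,B)$, then $U$ is $C^2$ up to the boundary along $(-\infty,0)$, and there $0<\partial_x\operatorname{Re}U\le c$ and $\partial_y\operatorname{Re}U\ge0$.

(iii) If $c<K(A,B)$, then $U(\xi)<c\xi$ for some $\xi<-a$.

*Proof*: (i) Let $s$ be a maximizer in (2.3), and put
$$a=-\log(1-s^2),\qquad \kappa=A+B-A/s-2c\operatorname{artanh}s\ \ge0.$$
The map $w=(1-e^{-z-a})^{1/2}$ sends $\Pi$ onto the first quadrant. It sends $(-\infty,-a)$, $(-a,0)$, $(0,\infty)$ and $y=\pi$ to $i(0,\infty)$, $(0,s)$, $(s,1)$ and $(1,\infty)$, respectively. Define
$$U=-B+\frac1{\pi i}\int_{-1}^1\frac{\varphi(t)+B}{t-w}\,dt,\qquad 
\varphi(t)=\begin{cases}-c\,(a+\log(1-t^2)),&|t|<s,\\ A,&s<|t|<1.\end{cases}$$
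Then $\operatorname{Re}U$ is the Poisson integral of $\varphi$, extended by $-B$, and so it has the stated boundary values. Since $\varphi$ is even, $U$ is real for imaginary $w$. In the half-plane $x<-a$, the function $w$ is holomorphic and avoids $[-1,1]$. This gives the continuation, and $U+B=O(1/|w|)$ gives the estimate.

Differentiate, integrate by parts, and use $dw/dz=(1-w^2)/(2w)$. For $w=iv$, $v>0$, one obtains
$$\begin{aligned}\pi U'(z)&=\frac{A+B}{v}-\frac{1+v^2}{v}\left(\frac{As}{s^2+v^2}+\int_0^s\frac{2ct^2\,dt}{(1-t^2)(t^2+v^2)}\right)\\&=\frac\kappa v+\frac{A(1-s^2)v}{s(s^2+v^2)}+2c\arctan\frac sv\ >0.\end{aligned}\tag{2.4}$$
In particular $-ca=U(-a)>-B$. Thus $-B\le\varphi\le A$, and the same bounds hold for $\operatorname{Re}U$.

(ii) Here $\kappa=0$, and stationarity of $s$ gives $A(1-s^2)=2cs^2$. With $v=s\cot\vartheta$, (2.4) reads $U'=\frac{2c}{\pi}(\vartheta+\sin\vartheta\cos\vartheta)\in(0,c)$. By analytic continuation,
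$$U'=c+\frac{2ic}\pi\Big(\operatorname{artanh}t-\frac t{1-t^2}\Big),\qquad t=w/s.$$
The bracket is negative for $0<t<1$, so $\partial_y\operatorname{Re}U=-\operatorname{Im}U'>0$ on $(-a,0)$. It vanishes to third order at $t=0$, which gives the $C^2$ regularity at $-a$.

(iii) Here $\kappa>0$, so $U'(x)\to+\infty$ as $x\uparrow-a$, while $U(-a)=-ca$. □

**Theorem 2.3.** Assume H.1 or H.2, and let $D$ have infinitely many zeros. If $c'>K_q$, then for every sufficiently large $Y$ there is a zero with $-c'Y\log Y<\operatorname{Re}\lambda<-Y$. Consequently,
$$\limsup_{i\to\infty}\frac{|\mu_{i+1}|}{|\mu_i|\log|\mu_i|}\le K_q.\tag{2.5}$$

*Proof*: Suppose that the strip is zero-free for a sequence $Y\to\infty$. We assign weights to the zeros on its right and show that their total weight $W>0$ satisfies $W=o(W)$.

*Step 1: the weight.* Choose $0<\varepsilon<1/4$ with $c:=K(1-4\varepsilon,q+4\varepsilon)<c'$, and take the corresponding $U$ from Lemma 2.2. For small $\eta>0$ put
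$$V(z)=U(z-\eta)-i\eta z-\eta\log\cosh(z/4).$$
In $\Pi$ one has $|\cosh(z/4)|\ge e^{|x|/4}/2$. Fixing $\eta$ small enough, we therefore have $c+\eta<c'$, $\operatorname{Re}V(0)=-c\eta>-\varepsilon$, and
$$\operatorname{Re}V\le1-3\varepsilon-\frac{\eta|x|}4\ \text{ in }\Pi,\qquad \operatorname{Re}V\le-q-3\varepsilon-\frac{\eta|x|}4\ \text{ on }y=\pi.\tag{2.6}$$
Along $(-\infty,0]$, $V$ is $C^2$ up to the boundary, with
$$0\le\partial_x\operatorname{Re}V\le c+\eta,\qquad\partial_y\operatorname{Re}V\ge\eta.\tag{2.7}$$
Fix $c_1\in(c+\eta,c')$ and $d\in(\pi/c_1,\pi/(c+\eta))$, and set $\Phi=e^{LV}$.

*Step 2: rescaling.* Let $\omega$ be the largest imaginary part of a zero of $F$ in $\operatorname{Re}\lambda\ge-Y$. Put
$$f(z)=F(Y/L+i\omega+ic_1YLz/\pi),\qquad g=f'/f.$$
For large $Y$, the finitely many zeros $z_k=x_k+iy_k$ of $f$ in $y<\pi c'/c_1$ satisfy
$$\max_k x_k=0,\qquad 0<y_k\le d/L.$$
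Hence $W:=\sum_k|\Phi(z_k)|\ge Y^{-\varepsilon}$.

For $\operatorname{Re}\lambda\ge Y/(2L)$ we have $F-1=O(L/Y)$. Cauchy's estimate then gives $|g|\le Y^{-1+o(1)}$ on $y=0$.

By (2.2), $C(YL)^q-\log|f|$ is positive and harmonic in the fixed domain $\{y<\pi c'/c_1\}\setminus\{x\le0,\ 0\le y\le1\}$. Its value at $z=1$ is $O((YL)^q)$. Harnack's inequality along chains of discs, followed by the gradient estimate, gives $|g|\le Y^{q+o(1)}e^{C|x|}$ on $y=\pi$. With (2.6), these bounds yield
$$\int_{\partial\Pi}|g\Phi|\,|dz|\le Y^{-2\varepsilon}\le Y^{-\varepsilon}W.\tag{2.8}$$

Jensen's formula in discs of radius 3 centred on the real axis shows that each unit interval contains at most $Y^{q+o(1)}$ of the $x_k$. By (2.6), there is a fixed $R$ such that
$$\sum_{x_k<-R}|\Phi(z_k)|=o(W).\tag{2.9}$$

For fixed $Y$, $g$ is bounded at infinity in $\Pi$, by Lemma 2.1. So Cauchy's formula applies:
$$g(z)\Phi(z)=\sum_k\frac{\Phi(z_k)}{z-z_k}+\frac1{2\pi i}\int_{\partial\Pi}\frac{g(\zeta)\Phi(\zeta)}{\zeta-z}\,d\zeta.$$
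Since $1/|z|$ is locally integrable, every unit disc $\mathbb B$ satisfies
$$\iint_{\Pi\cap \mathbb B}|g\Phi|\,dx\,dy\le CW.\tag{2.10}$$

*Step 3: a local estimate.* Fix $\xi\in[-R,0]$, let $b=\partial_x\operatorname{Re}V(\xi)$, and put
$$P(z)=\operatorname{Re}V(\xi)+b(z-\xi)-C_0(z-\xi)^2.$$
Take $C_0$ large and then $r<1$ small. Taylor's formula and (2.7) give
$$\operatorname{Re}P\le\operatorname{Re}V-|z-\xi|^2\quad(z\in\overline\Pi,\ |z-\xi|\le r),\qquad bd+4C_0dr<\pi.\tag{2.11}$$
Let $0\le\chi\le1$ be smooth, supported in $|z-\xi|<r$, and equal to 1 for $|z-\xi|\le r/2$. By Stokes' formula,
$$\sum_k\chi(z_k)e^{LP(z_k)}=\frac1{2\pi i}\int_{\mathbb R}\chi\, g\,e^{LP}dx-\frac1\pi\iint_\Pi g\,e^{LP}\,\bar\partial\chi\,dx\,dy.$$
By (2.8), (2.10) and (2.11), the right side is $O(Y^{-\theta}W)$, where $\theta=\min(\varepsilon,r^2/4)$.

The nonzero terms on the left have arguments $Ly_k\,(b-2C_0(x_k-\xi))$. By (2.11), these lie in a fixed interval of length less than $\pi$. Thus the sum of the moduli of the terms is also $O(Y^{-\theta}W)$.

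In a smaller fixed half-disc about $\xi$ we have $\chi=1$ and $\operatorname{Re}(V-P)\le\theta/2$. The zeros in that half-disc therefore have total weight $O(Y^{-\theta/2}W)$.

Finitely many such half-discs cover $[-R,0]$. For large $Y$ they contain all $z_k$ with $x_k\ge-R$. Together with (2.9), this gives $W=o(W)$, a contradiction. Taking $Y=|\mu_i|$ yields (2.5). □

## 3. Asymptotic behavior of the gaps for generic kernels

Consider the real scalar equation
$$\dot{\mathbf x}(t)=b\,\mathbf x(t)+\int_0^\infty k(\tau)\mathbf x(t-\tau)\,d\tau,\qquad D(\lambda)=\lambda-b-\hat k(\lambda).\tag{3.1}$$
The pair $(b,k)$ ranges over a real Banach space $\mathcal X$. In case H.1 this is $\mathbb R\times L^1(0,h)$, and in case H.2 it is $\mathbb R\times L^1((0,\infty),e^{\tau^p}d\tau)$.

To open a gap, we first approximate $D$ by a rational function. We then cancel its poles with a factor which is close to 1 in the right half-plane and has no zeros in the intended gap. Finally, we correct the product to an entire function. The first lemma converts positive measures into zeros.

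**Lemma 3.1.** Let $m\ge0$ have integer mass $\ell\ge1$ and support in $|z|\le r$. Let $P$ be the polynomial part at infinity of $Q(z)=z^\ell\exp\int\log(1-\zeta/z)\,dm(\zeta)$. Then $|P/Q-1|\le2^{-\ell}$ for $|z|\ge7r$.

*Proof*: For such $z$,
$$Q(z)-P(z)=\frac1{2\pi i}\oint_{|\zeta|=2r}\frac{Q(\zeta)}{z-\zeta}\,d\zeta .$$
Here $|Q(\zeta)|\le(3r)^\ell$, whereas $|Q(z)|\ge(6r)^\ell$. □

The following parameters are used for the rest of the section. Given $0<c'<K_q$, choose $\varepsilon>0$ and
$$c'<c_0<c_1<c<K(1+3\varepsilon,q),\qquad c<2c_1.$$
Take $U,a,\xi$ from Lemma 2.2 with this $c$, $A=1+3\varepsilon$ and $B=q$. Put $\beta=\pi c/c_1\in(\pi,2\pi)$, and fix $\theta\in(0,ca)$ with
$$-U(\xi)>-c\xi+2\theta.\tag{3.2}$$

Let $h_1>0$ be arbitrary, with $h_1<h$ in case H.1. Let $\delta\in(0,1/5)$ be any number for which $\alpha:=\beta(1-2\delta)/\pi>1$. Put
$$H=h,\quad h_2=(h_1+h)/2\quad\text{(case H.1)},\qquad H=(\delta Y/8)^{q-1},\quad h_2=H/2\quad\text{(case H.2)}.$$
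Both $HY$ and $h_2Y$ are constant multiples of $Y^q$. Fix $N>c_1$ with $H(N-c_0)>h_2N$.

On $I=[\delta,1-\delta]$ let $S(y)=\sin^\alpha\big(\pi(y-\delta)/(1-2\delta)\big)$, and let $S=0$ elsewhere. Then $S\in C^1$ and $S''\in L^1$. On $I$, the function $S''+\beta^2S$ is a positive multiple of the same sine raised to the power $\alpha-2<0$. Hence
$$S''+\beta^2S\ge C^{-1}\quad\text{on }I.\tag{3.3}$$

Let $\varpi(y)$ be the marginal density of the uniform probability measure on $|z-3\delta i|\le\delta$. Choose a probability density $\phi=\delta_1S+\phi_0$, independent of $Y$, with $\delta_1>0$, $\phi_0\in C_c^\infty(\operatorname{int}I)$, and
$$h_2\phi_0\ge h_1\varpi\quad\text{for all large }Y.\tag{3.4}$$
This is possible because $h_1/h_2$ is eventually bounded by a constant less than 1.

The variables are related by $\lambda=iYz$, so the intended gap is $1\le y\le c'L$. For $X\in[2Y^\varepsilon,2Y^\varepsilon+1]$, define the simply connected domain
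$$\Omega=\{y<c_1L\}\cup\{|x|<X-L^2-1,\ y<NL\}\cup\{|x|>2X\}.$$

**Lemma 3.2.** For large $Y$ there is a continuous real function $u$ on $\Omega$, even in $x$ and vanishing both for $y\le\delta$ and for $|x|>2X$, with the following properties.

(i) For $y\ge1$, one has $-o(Y^q)\le u\le h_2Yy+o(Y^q)$. If also $|x|\ge X-L^2-3$, then $u=o(Y^q)$.

(ii) $\Delta u=2\pi(m+\nu)$, where both measures are even in $x$. The signed measure $\nu$ has density $O(Y^{-A})$ and support in $\{||x|-X|\le L^4+1,\ \delta\le y\le NL\}$. The measure $m$ is supported in $\mathcal R=[-X-2,X+2]\times I$, where
$$m\ge C^{-1}Y^\theta\min(1,X+2-|x|)\,S(y)\,dx\,dy.\tag{3.5}$$

(iii) For $|x|\le X-L^4-1$, the density of $m$ is $h_2Y\phi(y)/(2\pi)$. The numbers $\nu(\mathbb C)$ and $m(\mathcal R)-h_2YX/\pi$ do not depend on $X$.

*Proof*: *Step 1: a holomorphic model.* On $\Omega_+=\{0<y<c_1L\}\cup\{x<-L^2,\ 0<y<NL\}$ put
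$$\Sigma(z)=L^2\log\big(1+e^{-\sqrt L-z/L^2}\big),\qquad\Theta(z)=Y^{-q-U(\pi z/(c_1L))},\qquad G=h_2Y\,\Sigma\,\Theta.$$
We have $-\Sigma'=1/(1+e^{\sqrt L+z/L^2})$, and the exponential has positive real part for large $Y$. Consequently,
$$0\le-\operatorname{Im}\Sigma\le y,\qquad|\Sigma|\le\min\big(1+|z|,\ L^2e^{-\sqrt L-x/L^2}\big),\qquad|\Sigma+z+L^{5/2}|\le L^2e^{\sqrt L+x/L^2}.$$
By Lemma 2.2, $|\Theta|\le1$ for $y<c_1L$, and $|\Theta-1|\le e^{-|x|/(c_1L)}$ for $x\le-L^2$. It follows that
$$G=h_2Y\Sigma+o(Y^q)\ \text{ in }\Omega_+,\qquad G=o(Y^q)\ \text{ for }x\ge-2L^2,\tag{3.6}$$
$$|G|\le e^{-L^2/2}\ \text{ for }|x-L^4|\le3,\qquad|\operatorname{Im}G+h_2Yy|\le e^{-L^2/2}\ \text{ for }|x+L^4|\le3.\tag{3.7}$$

*Step 2: smoothing.* Define
$$v_0=\begin{cases}-\operatorname{Im}G,&z\in\Omega_+,\ |x|<L^4,\\ h_2Yy,&x\le-L^4,\ y>0,\\ 0,&x\ge L^4\ \text{ or }\ y\le0.\end{cases}$$
Let $v_1$ be its convolution with $\psi(x)\phi(y)$, where $\psi\in C_c^\infty(-1,1)$ is a probability density. The Laplacian of this kernel is integrable. By (3.7), $\Delta v_1$ therefore equals $h_2Y\phi(y)$ for $x\le-L^4+1$ and $0$ for $x\ge L^4-1$, up to errors $O(e^{-L^2/2})$ confined to $||x|-L^4|\le1$.

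For $|x|<L^4-1$, Green's formula and the Cauchy–Riemann equations give
$$\Delta v_1=-(\psi'*\operatorname{Re}G)(x)\,\phi(y)-(\psi*\operatorname{Im}G)(x)\,\phi'(y),$$
in terms of the bounded boundary values of $G$ on $y=0$. For real $x\ge-L^2$ we have $|G(x)|\le Y^{-\operatorname{Re}U(\pi x/(c_1L))}$. Put $x_0=-ac_1L/\pi$ and $x_1=\xi c_1L/\pi$. There are three ranges.

(a) For $x\ge1$, $\Delta v_1=O(Y^{-A})$.

(b) For $x_0-1\le x\le1$, $|\Delta v_1|\le Y^{o(1)}e^{-\beta x}\mathbf 1_I(y)$. This uses $\operatorname{Re}U=cx$ on $[-a,0)$ and the continuity of $U$ at $-a$.

(c) For $-L^4+1<x\le x_0-1$, $\Delta v_1=\rho(x)\phi(y)$ with $\rho=-\psi*G'$. To the left of $x_0$, both $\Sigma$ and $\Theta$ are positive and decreasing, so
$$-G'\ge h_2Y|\Sigma'|\Theta\ge Y^{-U(\pi x/(c_1L))-o(1)}.$$
Hence $\rho\ge Y^\theta$ throughout this range. By (3.2), $\rho\ge Y^{2\theta}e^{-\beta x_1}$ on $[x_1,x_1+1]$.

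*Step 3: correcting the sign in range (b).* Let $\chi$ be a smooth step from 0 on $(-\infty,0]$ to 1 on $[1,\infty)$, with $0\le\chi\le1$. Put
$$\omega(x)=\chi(x-x_1)\sinh\big(\beta(2-x)_+\big),\qquad v_2=Y^\theta\omega(x)S(y).$$
Then
$$\Delta v_2=Y^\theta(\omega''-\beta^2\omega)S+Y^\theta\omega\,(S''+\beta^2S).$$
The first term is a positive measure on $x=2$, plus a density $O(Y^\theta e^{-\beta x_1})S$ on $x_1\le x\le x_1+1$. That density is negligible against $\rho\phi$, by (c) and $\phi\ge\delta_1S$. The second term is at least $C^{-1}Y^\theta\omega(x)\mathbf 1_I(y)$, by (3.3). The quantity in (b) is negligible against it.

Finally, set $u(x+iy)=(v_1+v_2)(|x|-X+iy)$. Assign to $2\pi\nu$ the term in (a) and the error near $x=-L^4$, translated and reflected in the same way. Assign the rest of $\Delta u$ to $2\pi m$. The preceding estimates give (ii), and (3.6) gives (i). Changing $X$ only changes the length of the central part, on which $u$ is independent of $x$. This gives (iii). □

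For a function $f=b+\hat k$ of $\lambda$, with complex $b$ and $k$, put
$$\|f\|=|b|+\int_0^\infty e^{\delta Yt/4}|k(t)|\,dt,$$
and let $\|f\|_*=\|(\lambda+Y)f\|$ when this is defined. For large $Y$ we have $\|1/(\lambda+Y)\|\le1$. Hence both are Banach algebra norms, and $\|f\|\le\|f\|_*$. Since $1/(z-\zeta)=iY/(\lambda-iY\zeta)$,
$$\|1/(z-\zeta)\|_*\le CY(1+|\zeta|)\qquad(\operatorname{Im}\zeta\ge\delta/2).\tag{3.8}$$
Also put
$$\zeta_j=\frac{2\pi j}{h_1Y}+3\delta i,\qquad J=\{j\in\mathbb Z:|\operatorname{Re}\zeta_j|\le Y^\varepsilon\}.$$

**Lemma 3.3.** For large $Y$ and a suitable $X$, there is a holomorphic function $E$ on $\Omega$ with $E(-\bar z)=\overline{E(z)}$ such that:

(i) $E(\zeta_j)=0$ for $j\in J$;

(ii) $|\log|E|-u|\le1$ at all points of $\Omega$ whose distance from $\mathcal R$ is at least $\delta$;

(iii) $\|E-1\|_*\to0$ as $Y\to\infty$.

*Proof*: Let $\sigma_j$ be the uniform probability measure on $|z-\zeta_j|\le\delta$. Put
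$$\tilde\nu=\nu-\nu(\mathbb C)\sigma_0,\qquad\tilde m=m+\nu(\mathbb C)\sigma_0-\sum_{j\in J}\sigma_j.$$
The measure $\tilde\nu$ has total mass zero and variation $O(Y^{-A}L^5)$. The density of $\sum_J\sigma_j$ is at most $h_1Y\varpi(y)/(2\pi)+C\mathbf 1_{[2\delta,4\delta]}(y)$. By (3.4) and Lemma 3.2(iii), $\tilde m$ still satisfies (3.5), with another constant. By Lemma 3.2(iii), $X$ can be chosen so that the right half of $\tilde m$ has integer mass.

Put $r=\delta/14$. Divide the right half of $\mathcal R$ into congruent cells with sides between $r/8$ and $r/4$, numbered so that consecutive cells are adjacent. By (3.5), each has mass at least $L^2+1$. Going through the cells in order, assign a portion of mass less than 1 from each cell to the next piece, so that the current piece has integer mass. The last piece then has integer mass as well.

After reflection, we have $\tilde m=\sum_l m_l$ with $O(X)$ pieces. Each has integer mass at least $L^2$ and lies in a disc of radius $r$ centred in $\mathcal R$. Apply Lemma 3.1 about these centres to obtain $P_l,Q_l$, and consider
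$$u-u^{\tilde\nu}+\sum_{j\in J}\big(\log|z-\zeta_j|-u^{\sigma_j}\big)+\sum_l\big(\log|P_l|-u^{m_l}\big).\tag{3.9}$$
Its Laplacian on $\Omega$ is $2\pi$ times a finite sum of unit atoms, located at the $\zeta_j$ and at the zeros of the $P_l$. Hence (3.9) equals $\log|E|$ for a holomorphic $E$, and (i) holds.

At distance at least $\delta/2$ from $\mathcal R$, the first sum in (3.9) vanishes and the second is $O(X2^{-L^2})$. The bounds on the density and support of $\tilde\nu$, together with its zero mass, give $u^{\tilde\nu}=O(Y^{-A}L^C)$ everywhere. This proves (ii).

Normalize the unimodular constant in $E$ so that, for $y<\delta/2$,
$$E(z)=\exp\Big(\int d\tilde\nu(\zeta)\int_{\zeta_0}^{\zeta}\frac{dt}{z-t}\Big)\prod_l\frac{P_l(z)}{Q_l(z)},$$
the inner integral being along a segment. Since $|E|$ is even in $x$ and $E(iy)\to1$ as $y\to-\infty$, the symmetry follows.

By (3.8), the exponent has $\|\cdot\|_*$-norm $O(YX^2Y^{-A}L^5)=O(Y^{-\varepsilon}L^5)$. Each $P_l/Q_l-1$ vanishes at infinity, so it is a Cauchy integral over the corresponding circle of radius $7r=\delta/2$. Hence $\|P_l/Q_l-1\|_*\le CYX2^{-L^2}$. These two bounds prove (iii). □

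**Theorem 3.4.** In either case H.1 or H.2, there is a dense $G_\delta$ set $\mathcal G\subset\mathcal X$ such that every equation (3.1) with $(b,k)\in\mathcal G$ has these properties:

(i) For each $0<c'<K_q$ there are arbitrarily large $Y$ for which $D$ has no zero in
$$-c'Y\log Y\le\operatorname{Re}\lambda\le-Y.\tag{3.10}$$

(ii) $D$ has infinitely many zeros, and equality holds in (2.5).

*Proof*: Fix $c'$ and a large $Y_0$. The set of pairs for which (3.10) is zero-free for some $Y>Y_0$ is open. Indeed, $|D|$ is bounded below on such a strip, and $\hat k$ depends continuously on $k$, uniformly there. We prove that this set is dense.

*Step 1: rational approximation.* Fix $\alpha_0\in(1/(1+\varepsilon),1)$. It suffices to approximate pairs $(b_0,k_0)$ such that $k_0$ is supported in some $[0,h_0]$, with $h_0<h$ in case H.1, and
$$|\hat k_0(\lambda)|\le C\exp\big(h_0|\operatorname{Re}\lambda|-|\lambda|^{\alpha_0}\big).\tag{3.11}$$
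Such pairs are dense, by truncation and convolution with a compactly supported Gevrey mollifier of index less than $1/\alpha_0$ [7, §1.3].

Choose the parameters $h_1,\delta$ so that also $h_1(1-3\delta)>h_0$, and put $\lambda_j=iY\zeta_j$. The Fourier expansion of $e^{3\delta Yt}k_0(t)$ on $[0,h_1]$ gives
$$\frac1{h_1}\sum_{j\in\mathbb Z}\hat k_0(\lambda_j)e^{\lambda_jt}=\sum_{l\ge0}e^{-3\delta Ylh_1}k_0(t-lh_1)\qquad(t\ge0).$$
Let $k_1$ be the part of the left side with $j\in J$. By (3.11) and $\alpha_0(1+\varepsilon)>1$, we have $\sum_{j\notin J}|\hat k_0(\lambda_j)|\to0$. Hence $\|\hat k_1-\hat k_0\|\to0$.

Taking Laplace transforms and continuing analytically, we also get
$$\hat k_1(\lambda)=\frac{\hat k_0(\lambda)}{1-e^{-h_1(\lambda+3\delta Y)}}+o(1)=o(1)\qquad(\operatorname{Re}\lambda\le-Y).$$
Thus the rational function $D_1=\lambda-b_0-\hat k_1$ satisfies $1\le|D_1|\le2|\lambda|$ for $y\ge1$. Its finite poles are simple and lie among the $\zeta_j$, $j\in J$. By Lemma 3.3, $f=D_1E$ is holomorphic in $\Omega$.

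*Step 2: correction to an entire function.* Put
$$T=e^{-c_0HYL}\int_0^He^{-\lambda t}dt.$$
For $y\ge1$, $|T|$ is within a factor 2 of $e^{HY(y-c_0L)}/|\lambda|$. Let $\Gamma$ be the positively oriented boundary of
$$\mathcal O=\{|x|<3X,\ y>NL-1\}\cup\{X-L^2-2<|x|<3X,\ y>c_1L-1\}.$$
This set contains $\mathbb C\setminus\Omega$, and the $\frac12$-neighborhood of $\Gamma$ lies in $\Omega$. By Lemma 3.2(i), each point of that neighborhood satisfies one of the following:

- $y\ge c_1L-2$ and $u=o(Y^q)$;
- $NL-2\le y\le NL$ and $u\le h_2YNL+o(Y^q)$.

Since $c_1>c_0$ and $H(N-c_0)>h_2N$, in both cases
$$|f/T|\le\exp(-Y^qy/C).\tag{3.12}$$
Define
$$Z(z)=\frac1{2\pi i}\int_\Gamma\frac{f(\zeta)}{T(\zeta)}\frac{d\zeta}{\zeta-z},\qquad D=\begin{cases}f+TZ&\text{outside }\overline{\mathcal O},\\ TZ&\text{in }\mathcal O.\end{cases}$$
The jump of $Z$ across $\Gamma$ is $f/T$, so $D$ extends to an entire function. By symmetry, $D$ is real for real $\lambda$.

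By (3.12) and local deformation of $\Gamma$, we have $|Z|\le1$ off $\Gamma$ for large $Y$. For fixed $Y$, $E$ is bounded outside $\mathcal O$. Therefore, with a constant depending on $Y$,
$$|D(\lambda)|\le C_Y(1+|\lambda|)\,e^{H(-\operatorname{Re}\lambda)_+}.\tag{3.13}$$

For $1\le y\le c'L$, Lemmas 3.2(i) and 3.3(ii) give $|f|\ge e^{-o(Y^q)}$, whereas $|TZ|\le2e^{-(c_0-c')HYL}$. Hence $D$ has no zero in (3.10).

*Step 3: the kernel.* For $\operatorname{Re}\lambda\ge0$,
$$D-(\lambda-b_0-\hat k_0)=(\hat k_0-\hat k_1)E+(\lambda-b_0)(E-1)+TZ-\hat k_0(E-1).$$
We have $\|T\|\le1$, and $\|Z\|\to0$ by (3.8) and (3.12). So the first three terms tend to zero in $\|\cdot\|$. The kernel of the last term is, up to sign, the convolution of $k_0$, supported in $[0,h_0]$, with the kernel of $E-1$.

Consequently $D=\lambda-b-\hat k$ with real $b$ and $k$, where
$$|b-b_0|+\int_0^\infty e^{\delta Y(t-h_0)_+/4}|k-k_0|\,dt\to0.\tag{3.14}$$
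By (3.13) and the Paley–Wiener–Schwartz theorem [7, Theorem 7.3.1], $k$ is supported in $[0,H]$.

In case H.1, this proves $(b,k)\to(b_0,k_0)$ in $\mathcal X$. In case H.2 we have $H^{p-1}=\delta Y/8$, so $t^p\le\delta Y(t-h_0)/4$ for $2h_0\le t\le H$. Thus (3.14) again gives convergence in $\mathcal X$, and density is proved.

*Step 4: conclusion.* Let $\mathcal G$ be the intersection of $\{k\ne0\}$ with these open dense sets, over rational $c'\in(0,K_q)$ and large integers $Y_0$. By Baire's theorem, $\mathcal G$ is a dense $G_\delta$, and (i) holds on it.

Since $k\neq0$, $D$ is not a polynomial, so it has infinitely many zeros by Lemma 2.1. For large $Y$ as in (i), let $\mu_i$ be the smallest real part of a zero exceeding $-Y$. Then
$$|\mu_{i+1}|>c'Y\log Y>c'|\mu_i|\log|\mu_i|,$$
and $i\to\infty$ with $Y$. Together with Theorem 2.3, this proves (ii). □

## 4. Some direct consequences and a limitation

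*4.1 Perturbed equations with bounded delays*

Assume H.1 and consider
$$\dot{\mathbf x}(t)=\int_{[0,h]}dM(\tau)\,\mathbf x(t-\tau)+f(t,\mathbf x_t),\qquad|f(t,\mathbf x_t)|\le\gamma(t)|\mathbf x_t|.\tag{4.1}$$
Here $|\mathbf x_t|=\max_{[t-h,t]}|\mathbf x|$, the functions $f$ and $\gamma\ge0$ are continuous, and $\int_t^{t+1}\gamma\to0$.

Pituk's theorem [9] gives two alternatives for a solution defined for all large $t$. Either $t^{-1}\log|\mathbf x_t|$ converges to one of the $\mu_i$, or $e^{\sigma t}\mathbf x(t)\to0$ for every $\sigma$. The question of the Introduction now has the following answer.

**Corollary 4.1.** (i) Let the limiting equation be (3.1), with $(b,k)\in\mathcal G$ in case H.1, and let $0<c'<K_1$. There are arbitrarily large $Y$, independent of the perturbation, such that all solutions of (4.1) satisfy
$$\mathbf x(t)=O(e^{-Yt})\ \Longrightarrow\ \mathbf x(t)=O\big(e^{-(c'Y\log Y)t}\big)\qquad(t\to\infty).\tag{4.2}$$

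(ii) Let the limiting system satisfy H.1 and have infinitely many characteristic zeros, and let $c'>K_1$. Then (4.2) fails for every sufficiently large $Y$, already for $f=0$.

*Proof*: (i) Take $Y$ from Theorem 3.4(i). Any $\mu_i\le-Y$ is less than $-c'Y\log Y$, so both of Pituk's alternatives give (4.2).

(ii) Use the eigensolution associated with the zero provided by Theorem 2.3. □

*4.2 Volterra terms with superexponential decay only*

The function $D$ is entire as soon as the kernel decays faster than every exponential. That property alone does not restrict the gaps.

**Proposition 4.2.** Let $\mu_1>\mu_2>\cdots\to-\infty$ be arbitrary real numbers. There is an equation (3.1), with $k$ continuous and $k(t)=O(e^{-\sigma t})$ for every $\sigma$, whose characteristic zeros are exactly the $\mu_i$, all simple.

*Proof*: Let $\psi\in C_c^\infty(0,1)$ be a probability density with distribution function $\Psi$. For $t_i\ge1$ put $g_i(t)=\Psi(t-t_i)e^{\mu_it}/t$ and $E_i=e^{-\hat g_i}$. Then
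$$\frac{E_i'(\lambda)}{E_i(\lambda)}=\frac{e^{-t_i(\lambda-\mu_i)}\,\hat\psi(\lambda-\mu_i)}{\lambda-\mu_i}.$$
The only pole of the right side is simple, with residue 1. Thus $E_i$ extends to an entire function whose only zero is a simple zero at $\mu_i$.

Integration along horizontal rays gives $E_i=1+O(|\lambda|^{-3})$ at infinity in every right half-plane. It also shows that, for sufficiently large $t_i$,
$$|E_i(\lambda)-1|\le2^{-i}(1+|\lambda|)^{-3}\qquad(\operatorname{Re}\lambda\ge\mu_i+1).$$
With these choices, $D=(\lambda-\mu_1)\prod_{i\ge2}E_i$ is entire and has the required zeros. Moreover, $\lambda-\mu_1-D=O((1+|\lambda|)^{-2})$ in every right half-plane. Laplace inversion along vertical lines produces the required real kernel $k$, with $b=\mu_1$. □
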